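# The Exact Price of Additional Covering Constraints in Monotone Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa and Levin conjectured that adding a linear covering constraint to a monotone covering problem increases its approximation ratio by an arbitrarily small amount. We determine the true worst-case increase, for every ratio $\alpha\ge1$ and every fixed number $k$ of added constraints. Let
$$\rho_1(\alpha)=\frac{4\alpha^2}{4\alpha-1},\qquad \rho_2(\alpha)=\frac{\alpha}{4\sqrt{\alpha^2+\alpha}-4\alpha-1},\qquad \rho_k(\alpha)=\alpha+1-\frac1k\quad(k\ge3).$$
Any $\alpha$-approximation algorithm that works for all nonnegative costs yields a $(\rho_k(\alpha)+\varepsilon)$-approximation algorithm for the problem with $k$ added constraints. Unless P = NP, none of these ratios can be improved when the constraint matrix may be given implicitly. Under the Small Set Expansion Hypothesis, the same holds for explicit 0/1 matrices. For $\alpha=1$ these matrices define integral polyhedra, and for $\alpha=k=1$ they are totally unimodular. Under that hypothesis and P ≠ NP, all four conjectures of Correa and Levin are therefore false.

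*Key words:* covering integer programs; Lagrangian relaxation; approximation algorithms; hardness of approximation

## 1. Introduction

We start from a basic covering problem
$$\text{(BO)}\qquad \min\{c\cdot x:\ Ax\ge b,\ x\in\{0,1\}^n\},$$
in which $A$, $b$ and $c$ are nonnegative and integral. We identify a set $S$ with its incidence vector $\mathbb 1_S$ and call the feasible sets *covers*. Every superset of a cover is a cover, and our algorithm uses no other property of $A$ and $b$. Thus (BO) may be any problem over an upward closed family of sets. For a fixed $k$, we add $k$ covering constraints:
$$(\mathrm{IP}_k)\qquad \min\{c\cdot x:\ Ax\ge b,\ Wx\ge d,\ x\in\{0,1\}^n\},$$
where $W$ is a nonnegative $k\times n$ matrix.

An *$\alpha$-approximation algorithm* for (BO) on a class of instances runs in polynomial time and, for every nonnegative $c$, returns a cover of cost at most $\alpha$ times the optimum. We regard $\alpha$ as a rational constant. Irrational values follow by continuity.

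Correa and Levin [2] gave a polynomial time approximation scheme (PTAS) for $(\mathrm{IP}_1)$ when the edges of the underlying polytope have a simple structure. They asked whether a PTAS exists for all totally unimodular matrices, and made four conjectures.

- If $\{x\ge0: Ax\ge\mathbb 1\}$ is integral, then $(\mathrm{IP}_1)$ with $b=\mathbb 1$ has a PTAS (Conjecture 4.1). The same holds for any right-hand side (Conjecture 4.2).
- If (BO) with $b=\mathbb 1$ has an $\alpha$-approximation algorithm, then $(\mathrm{IP}_1)$ has an $(\alpha+\varepsilon)$-approximation algorithm for each $\varepsilon>0$ (Conjecture 4.3). The same holds for any right-hand side (Conjecture 4.4).

The underlying question is how much approximability an added covering constraint can destroy. We answer it exactly.

**Related work.** One can satisfy the two groups of constraints separately and take the union of the solutions. With the scheme of Frieze and Clarke [6] for the second group, this gives the ratio $\alpha+1+\varepsilon$. We know of no better bound in the literature that applies to every monotone problem.

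Approximation schemes are known in the presence of exchange structure. Ravi and Goemans [19] treated spanning trees, and later work treats matroids and matchings [5, 7]. Our first step, guessing the most expensive elements, comes from this line of work.

For maximization over a downward closed family, Kulik, Shachnai and Tamir [12] turn the ratio $\alpha$ into $\alpha+1+\varepsilon$ under one budget. Doron-Arad and Shachnai [4] showed that this is tight for $\alpha=1$ under the Small Set Expansion Hypothesis (SSEH) [17]. They use Manurangsi's hardness of finding bicliques [13], and our reduction for explicit matrices extends their idea.

For partial cover, Könemann, Parekh and Segev [11] obtain the ratio $4\alpha/3+\varepsilon$ from a Lagrangian multiplier preserving $\alpha$-approximation algorithm. Mestre [14] proved that a black-box use of such an algorithm can do no better. That problem and its hypothesis differ from ours, but at $\alpha=k=1$ our analysis has the same two-solution trade-off and the same constant.

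**Our results.** Define
$$\rho_k(\alpha)=\begin{cases}\dfrac{4\alpha^2}{4\alpha-1}, & k=1,\\[2mm] \dfrac{\alpha}{4\sqrt{\alpha^2+\alpha}-4\alpha-1}, & k=2,\\[2mm] \alpha+1-\dfrac1k, & k\ge3.\end{cases}$$
We prove the following for every $\alpha\ge1$, every fixed $k\ge1$ and every $\varepsilon>0$.

(i) An $\alpha$-approximation algorithm for (BO), used as a black box, gives a $(\rho_k(\alpha)+\varepsilon)$-approximation algorithm for $(\mathrm{IP}_k)$. The transformation is deterministic (Theorem 3.1).

(ii) There is a class of implicitly given 0/1 matrices on which (BO) has an $\alpha$-approximation algorithm and $(\mathrm{IP}_k)$ is NP-hard to approximate within $\rho_k(\alpha)-\varepsilon$ (Theorem 4.1).

(iii) Under SSEH, the same holds for a class of explicitly given 0/1 matrices. For $\alpha=1$ they define integral polyhedra. For $\alpha=k=1$ the basic problem is vertex cover in a bipartite graph (Theorem 4.2).

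For problems that can be solved exactly, the thresholds are thus
$$\tfrac43,\quad \tfrac1{4\sqrt2-5}\approx1.522,\quad \tfrac53,\quad \tfrac74,\quad \tfrac95,\ \ldots$$
for $k=1,2,3,4,5,\ldots$. One constraint adds between $1/4$ and $1/3$ to the ratio, whatever the value of $\alpha$.

The main step is a rounding theorem, proved in §2. Lagrangian relaxation produces $k+1$ covers, and we complete each of them to a solution of the added constraints. The $k+1$ dual solutions of these completion problems lie in $\mathbb R^k$, so they are linearly dependent. We show that any such dependence forces one completion to be cheap. The algorithm is in §3, and the lower bounds are in §4.

**Computational complexity.** The matrices in (ii) may have exponentially many rows, which Correa and Levin also allow in their scheme. A row violated by a given 0/1 vector can be found in polynomial time. In this model, Conjectures 4.3 and 4.4 fail for every $\alpha$ unless P = NP.

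By (iii), all four conjectures fail for explicit matrices under SSEH and P ≠ NP. In §4.3 we note that a recent hardness result for densest subgraphs, which rests on a 2026 preprint, removes SSEH from this last conclusion. It does not give the exact constants.

## 2. The framework

Fix $\alpha$ and $k$, and put $\rho=\rho_k(\alpha)$ and $\gamma=1/(\rho-1)$. For $0\le t\le1$ let
$$\nu(t)=\frac{t}{\alpha-t},$$
with $\nu(1)=\infty$ if $\alpha=1$. This function is increasing and convex, and it vanishes at $0$. Hence it is superadditive.

If $t,t'>0$ and $t+t'\le1$, then $\nu(t)\nu(t')\le1$. If moreover $t+t'<1$, the inequality is strict and
$$\nu(t+t')\bigl(1-\nu(t)\nu(t')\bigr)=\nu(t)+\nu(t')+2\nu(t)\nu(t').\tag{1}$$

For a probability vector $p=(p_0,\ldots,p_k)$, write $\nu_i=\nu(p_i)$ and
$$\Gamma(p)=(1+\nu_0)\Bigl(1+\sum_{i\ge1}\nu_i\Bigr)-1=\sum_{i\ge0}\nu_i+\nu_0\sum_{i\ge1}\nu_i .$$

**Lemma 2.1.**

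(a) *If $k\le2$, then $\Gamma(p)\ge\gamma$ for every $p$.*

(b) *For every $k$, some $p$ with all entries at most $1/2$ has $\Gamma(p)=\gamma$.*

(c) *If at most $k$ nonnegative numbers sum to $1$, then their $\nu$-values sum to at least $\gamma$.*

*Proof.* Note that $1/(1+\gamma)=1-1/\rho$.

For $k=1$ we have $1/(1+\Gamma)=(1-p_0/\alpha)(1-p_1/\alpha)$. The maximum is attained at $p_0=p_1=1/2$ and equals $1-1/\rho$.

For $k=2$, convexity lets us take $p_1=p_2$. With $v=2\alpha+p_1+p_2$,
$$\frac1{1+\Gamma}=\frac1\alpha\Bigl(5\alpha+1-v-\frac{4\alpha(\alpha+1)}v\Bigr).$$
The maximum is attained at $v=2\sqrt{\alpha^2+\alpha}\in(2\alpha+\frac12,\,2\alpha+1)$ and equals $1-1/\rho$.

For $k\ge3$ we have $\Gamma(0,\frac1k,\ldots,\frac1k)=k/(k\alpha-1)=\gamma$. This proves (a) and (b).

By convexity, the sum in (c) is at least $k\nu(1/k)=\Gamma(0,\frac1k,\ldots,\frac1k)\ge\gamma$. □

**Example 2.1.** Let $\alpha=k=1$. Take disjoint sets $V_0,V_1$ of $m$ elements each, with costs $1$ and $2$ per element. The added constraint asks for half of $V_1$. If $V_0$ and $V_1$ are the only minimal covers, the optimum is $2m$. If another cover consists of half of each set, the optimum is $3m/2$. For costs that are constant on $V_0$ and on $V_1$, this third cover is never cheaper than both of the others, so an exact algorithm for (BO) need not reveal it. In §4 we hide such a cover from all cost vectors.

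The next theorem shows that examples of this kind are the worst possible.

**Theorem 2.1.** *Let $S_0,\ldots,S_k$ be subsets of a finite set $N$, and let $p$ be a probability vector with positive entries. Let $c\ge0$, and let $W\ge0$ have $k$ rows. Suppose that $x\in[0,1]^N$ satisfies $Wx\ge d$ and $\alpha x\ge\sum_ip_i\mathbb 1_{S_i}$. Then for some $l$,*
$$G_l:=\min\{c\cdot z:\ Wz\ge d,\ \mathbb 1_{S_l}\le z\le\mathbb 1\}\le\rho\;c\cdot x .$$

The proof takes the rest of this section. Each of the $k+1$ linear programs is feasible, since $W\mathbb 1\ge Wx\ge d$. Let $\lambda^l\in\mathbb R^k_+$ be the optimal multipliers of $Wz\ge d$ in the $l$th program. Since $Wx\ge d$,
$$G_l\le c\cdot z-\lambda^lW(z-x)\qquad\text{whenever }\mathbb 1_{S_l}\le z\le\mathbb 1.\tag{2}$$

Choose $\theta\in\mathbb R^{k+1}\setminus\{0\}$ with $\sum_l\theta_l\lambda^l=0$. If some $\lambda^l$ is zero, take $\theta$ to be the corresponding unit vector. Otherwise $\theta$ has entries of both signs. Thus, for $k\le2$, we may assume that exactly one entry of $\theta$ is positive.

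We will average the inequalities (2) with positive weights $\mu=(\mu_0,\ldots,\mu_k)$. Write $|\mu|=\sum_l\mu_l$. Call $t\in\mathbb R$ *admissible for $i$* if $-\theta_lt\le\mu_l/\nu_i$ for all $l$, and define the *saving*
$$s_i(\mu)=\max\Bigl\{\sum_{l\ne i}\min\{\mu_l,\theta_lt\}:\ t\text{ is admissible for }i\Bigr\}.$$
The saving is nonnegative, since $t=0$ is admissible. It is nondecreasing in every coordinate of $\mu$.

**Definition 2.1.** The vector $\mu$ is *good* if
$$\nu_i\le\mu_i\le\nu_i\bigl(1+s_i(\mu)\bigr)\qquad\text{for all }i,\tag{3}$$
$$\mu(T)\le\nu\bigl(p(T)\bigr)\qquad\text{for all }T\subseteq\{0,\ldots,k\}\text{ with }|T|\ge2.\tag{4}$$

**Lemma 2.2.** *If $\mu$ is good, then $\min_lG_l\le(1+1/|\mu|)\,c\cdot x$.*

*Proof.* For each $j\in N$ we find numbers $z^0_j,\ldots,z^k_j\in[0,1]$ and $\delta_j$ such that $z^l_j=1$ whenever $j\in S_l$, and
$$\mu_lz^l_j\ge\mu_lx_j-\theta_l\delta_j\quad\text{for all }l,\qquad\quad \sum_l\mu_lz_j^l\le(1+|\mu|)\,x_j.\tag{5}$$
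This suffices. Indeed, since $\lambda^lW\ge0$,
$$\sum_l\mu_l\lambda^lW(z^l-x)\ge-\sum_l\theta_l\lambda^lW\delta=0 .$$
So (2) gives $\sum_l\mu_lG_l\le\sum_l\mu_l\,c\cdot z^l\le(1+|\mu|)\,c\cdot x$.

Let $T=\{l:j\in S_l\}$ and $y=p(T)/\alpha$, so that $y\le x_j\le1$. The requirements are linear in $x_j$, $\delta_j$ and the $z^l_j$. For $x_j=1$ they are met by $z^l_j=1$ and $\delta_j=0$. By taking convex combinations, we may therefore assume that $x_j=y<1$. Note that $y/(1-y)=\nu(p(T))$.

If $|T|\ne1$, put $\delta_j=0$, and $z_j^l=y$ for $l\notin T$. Then $\sum_l\mu_lz^l_j=y|\mu|+(1-y)\mu(T)$. This is at most $y|\mu|+y$, by (4) or because $T$ is empty.

If $T=\{i\}$, let $t$ attain $s_i(\mu)$. Put $\delta_j=yt$, and $z^l_j=y\max\{0,\,1-\theta_lt/\mu_l\}$ for $l\ne i$. Admissibility says that $y(1-\theta_lt/\mu_l)\le1$ for every $l$, including $l=i$. Hence all $z^l_j$ lie in $[0,1]$ and the first part of (5) holds. Finally, by (3),
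$$\sum_l\mu_lz^l_j=y|\mu|+(1-y)\mu_i-y\,s_i(\mu)\le y|\mu|+y .\qquad\square$$

It remains to find a good vector with $|\mu|\ge\gamma$. Call a good vector *saturated* if $\mu_i=\nu_i(1+s_i(\mu))$ for all $i$.

**Lemma 2.3.** *There is a good vector that is saturated or has $|\mu|\ge\gamma$.*

*Proof.* The good vectors form a polyhedron, being the projection of a polyhedron in the variables $\mu,t_0,\ldots,t_k$. By superadditivity, it contains $(\nu_0,\ldots,\nu_k)$. If $|\mu|$ is unbounded on it, we are done. Otherwise let $\mu$ maximize $|\mu|$.

If (4) is tight for some $T$, then $|\mu|\ge\nu(p(T))+\sum_{i\notin T}\nu_i\ge\gamma$ by Lemma 2.1(c).

Suppose that (4) is never tight and that $\mu_i<\nu_i(1+s_i(\mu))$ for some $i$. The savings are monotone, so a small increase of $\mu_i$ leaves the vector good. This contradicts maximality. □

For a saturated vector we write $\Delta_i=\mu_i-\nu_i=\nu_is_i(\mu)$ and $\Delta=\sum_i\Delta_i$.

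**Lemma 2.4.** *If $k\le2$, every saturated vector has $|\mu|\ge\gamma$.*

*Proof.* By Lemma 2.1(a) and symmetry, it suffices to show that $\Delta\ge\nu_i\sum_{l\ne i}\nu_l$ for some $i$. Renumber and scale so that $\theta_0=1$ and $\theta_l=-\beta_l\le0$ for $l\ge1$. The value $t=-\mu_0/\nu_0$ is admissible for $0$, so
$$\Delta_0\ge\sum_{l\ge1}\min\{\nu_0\mu_l,\ \beta_l\mu_0\}.\tag{6}$$
Call $l\ge1$ *short* if $\beta_l\mu_0<\nu_0\mu_l$. Since $\nu_0\nu_i\le1$, a short index $l$ satisfies $\beta_l\mu_0\le\mu_l/\nu_i$ for every $i\ge1$.

*Case 1: no index is short.* Then (6) gives $\Delta\ge\nu_0\sum_{l\ge1}\nu_l$.

*Case 2: every $l\ge1$ is short.* Then $t=\mu_0$ is admissible for every $i\ge1$. For $k=1$ this gives $\Delta_1\ge\nu_1\mu_0\ge\nu_0\nu_1$. For $k=2$ it gives $\Delta_1\ge\nu_1(1-\beta_2)\mu_0$ and $\Delta_2\ge\nu_2(1-\beta_1)\mu_0$. By (6), $(1-\beta_1-\beta_2)\mu_0\ge\nu_0$. Hence $\Delta\ge\nu_0(\nu_1+\nu_2)$.

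*Case 3: $k=2$ and exactly one index, say $2$, is short.* Now
$$\Delta_0\ge\nu_0\mu_1+\beta_2\mu_0.\tag{7}$$
Every $t\in[0,\mu_0]$ with $\beta_1t\le\mu_1/\nu_1$ is admissible for $1$, and gives $s_1(\mu)\ge(1-\beta_2)t$.

Suppose first that $t=\mu_0$ qualifies. Put $\bar\mu=(1-\beta_2)\mu_0$. Then $\mu_1\ge\nu_1(1+\bar\mu)$, and $\bar\mu\ge\nu_0(1+\mu_1)$ by (7). Substituting each inequality into the other and adding gives
$$(\bar\mu+\mu_1)(1-\nu_0\nu_1)\ge\nu_0+\nu_1+2\nu_0\nu_1 .$$
By (1), $\mu_0+\mu_1\ge\nu(p_0+p_1)$. In this subcase $|\mu|\ge\gamma$ follows from Lemma 2.1(c).

Otherwise $\beta_1>0$, and $u=\mu_1/\beta_1$ satisfies $u<\nu_1\mu_0$. Taking $t=u/\nu_1$ gives $\mu_1\ge\nu_1+(1-\beta_2)u$. The value $t=-u$ is admissible for $2$, because $u<\nu_1\mu_0\le\mu_0/\nu_2$. It gives $s_2(\mu)\ge\mu_1-u\ge\nu_1-\beta_2u$. Hence
$$\Delta_2\ge\nu_1\nu_2-\beta_2\nu_2u\ge\nu_1\nu_2-\beta_2\mu_0 .$$
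Adding (7), we obtain $\Delta\ge\nu_1(\nu_0+\nu_2)$. □

For $k\ge3$ we need an elementary inequality.

**Lemma 2.5.** *Let $k\ge3$, and let the real numbers $a,b,f$ satisfy*
$$(1-a)f=(k-2)(1-ab)+2-a-b .$$
*Then $|a|+|b|+|f|+m|ab|\ge2+m$ for all $m\in[0,3/4]$.*

*Proof.* If $|ab|\ge1$, then $|a|+|b|\ge2$ and the claim follows. Otherwise put $h=1-|ab|\in(0,1]$ and $\delta=2+\frac34h-|a|-|b|$. It suffices to prove that $|f|\ge\delta$. Suppose not. Then $\delta>0$, and
$$|1-a|\,\delta\ge(1-a)f\ge h+2-a-|b|=\delta+\tfrac h4+|a|-a .$$
Thus $\tau=|1-a|-1$ satisfies $\tau\delta\ge h/4+|a|-a$. In particular $\tau>0$, so $a>2$ or $a<0$.

If $a>2$, then $\tau=a-2$ and $\delta\le\frac34h-\tau$. If $a<0$, then $\tau=|a|$, $\tau(\delta-2)\ge h/4$, and $\delta-2\le\frac34h-\tau$. In both cases $\tau(\frac34h-\tau)\ge h/4$. But the left side is at most $9h^2/64<h/4$. □

**Lemma 2.6.** *If $k\ge3$, every saturated vector has $|\mu|\ge\gamma$.*

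*Proof.* Here $\gamma=1/(\alpha-1/k)$. If some $p_i$ is at least $1/2$, then $\sum_ip_i^2\ge\frac14+\frac1{4k}\ge\frac1k$. Jensen's inequality then gives
$$|\mu|\ge\sum_i\frac{p_i}{\alpha-p_i}\ge\frac1{\alpha-\sum_ip_i^2}\ge\gamma .$$
We may therefore assume that $\nu_i\le1$ for all $i$.

Let $p'\le p''$ be the two smallest entries of $p$. Put
$$\sigma=\nu(p')+\nu(p''),\qquad \pi=\nu(p')\nu(p''),\qquad M=\nu(p'+p'').$$
By (1), $M=\sigma+\pi(2+M)$. We first show that
$$\Delta\ge\tfrac{11}4\pi\qquad\text{or}\qquad\sigma+\Delta\ge M.\tag{8}$$

Renumber so that $|\theta_l|/\mu_l$ is nonincreasing in $l$, and scale so that $\theta_0=1$. Let $\Theta=\sum_l\theta_l$ and $g_i=\Theta-\theta_i$.

For $t=\pm\mu_0$ we have $|\theta_lt|\le\mu_l$ for all $l$, so these two values are admissible for every $i$. If $|t|\le\min\{\mu_0/\nu_0,\ \mu_1/|\theta_1|\}$, then $t$ is admissible for $0$ and $|\theta_lt|\le\mu_l$ for all $l\ge1$. (We read $\mu_1/0$ as $\infty$.) Hence
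$$\Delta_i\ge\nu_i\mu_0|g_i|\quad(i\ge1),\qquad\quad\Delta_0\ge\nu_0|g_0|\min\Bigl\{\frac{\mu_0}{\nu_0},\frac{\mu_1}{|\theta_1|}\Bigr\}.\tag{9}$$

*Case 1: the minimum in (9) is $\mu_0/\nu_0$.* Then $\mu_0(1-|g_0|)\ge\nu_0$. Also
$$\sum_{i\ge1}g_i=k+(k-1)g_0\ge k(1-|g_0|).$$
So (9) gives $\Delta\ge k\nu_0\min_{i\ge1}\nu_i\ge3\pi$.

*Case 2: the minimum is $\mu_1/|\theta_1|$.* Then $\theta_1\neq0$. Put
$$a=g_0/\theta_1,\qquad b=g_1,\qquad f=\sum_{i\ge2}g_i,\qquad \kappa=|ab|.$$
From $\Theta=1+a\theta_1=\theta_1+b$ we get $(1-a)\theta_1=1-b$ and $(1-a)\Theta=1-ab$. Since $f=(k-2)\Theta+1+\theta_1$, the numbers $a,b,f$ satisfy the hypothesis of Lemma 2.5.

By (9), $\Delta_0\ge\nu_0\mu_1|a|$ and $\Delta_1\ge\nu_1\mu_0|b|$. Substitute each into the other and use $\nu_0\nu_1\ge\pi$. This gives
$$\Delta_0\ge\pi(|a|+\kappa\mu_0),\qquad\Delta_1\ge\pi(|b|+\kappa\mu_1).$$
Let $D=\mu_0|f|\min_{i\ge2}\nu_i$, so that $D\le\sum_{i\ge2}\Delta_i$ by (9). Since $\mu_0\ge\nu_0+\pi\kappa\mu_0$, we also have $D\ge\pi(|f|+\kappa D)$.

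Put $\Delta'=\Delta_0+\Delta_1+D\le\Delta$. Adding the three inequalities and applying Lemma 2.5,
$$\Delta'\ge\pi\bigl(|a|+|b|+|f|+\kappa(\sigma+\Delta')\bigr)\ge\pi\bigl(2+\min\{\tfrac34,\ \sigma+\Delta'\}\bigr).$$
So either $\Delta'\ge\frac{11}4\pi$, or $(\sigma+\Delta')(1-\pi)\ge\sigma+2\pi$. The second inequality says that $\sigma+\Delta'\ge M$. This proves (8).

If $\sigma+\Delta\ge M$, then $|\mu|\ge\gamma$ by Lemma 2.1(c), applied with $p'$ and $p''$ merged. If $M\le3/4$, the first alternative in (8) implies the second. We are left with the case $\Delta\ge\frac{11}4\pi$ and $M>3/4$.

Then $p'+p''>3\alpha/7\ge3/7$. Since $p'+p''\le2/(k+1)$, this forces $k=3$. Moreover $3/14<p''\le(1-p'-p'')/2<2/7$. Hence $p'p''\ge(\frac37-p'')p''\ge2/49$, and
$$\frac1\pi=1+\frac{\alpha(\alpha-p'-p'')}{p'p''}\le\frac{49\alpha^2-21\alpha+2}2 .$$
By convexity, $\sum_i\nu_i\ge4/(4\alpha-1)$, and so
$$\gamma-\sum_i\nu_i\le\frac1{(3\alpha-1)(4\alpha-1)}\le\frac{11}{2(49\alpha^2-21\alpha+2)}\le\frac{11}4\pi\le\Delta .$$
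The second inequality is equivalent to $34\alpha^2-35\alpha+7\ge0$, which holds for $\alpha\ge1$. □

Lemmas 2.3, 2.4 and 2.6 give a good vector with $|\mu|\ge\gamma$. Since $1+1/\gamma=\rho$, Lemma 2.2 proves Theorem 2.1.

## 3. An approximation algorithm for $(\mathrm{IP}_k)$

We refer to the given $\alpha$-approximation algorithm as the *oracle*. It can decide whether a set $S$ is a cover: with cost $0$ on $S$ and cost $1$ elsewhere, it returns a cover of cost $0$ exactly when $S$ is one.

Assume that the instance is feasible. Fix an optimal solution $O$, of cost OPT, and a rational $\varepsilon>0$. The algorithm enumerates all values of each guess and returns the cheapest feasible solution found. It drops a guess whenever a step below fails.

### 3.1. The algorithm

(1) Let $h=\lceil k/\varepsilon\rceil$. Test every set of at most $h$ elements, and the set of all elements of cost zero. From now on we may assume that $|O|>h$ and $\mathrm{OPT}\ge1$.

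(2) Guess the set $H$ of the $h$ most expensive elements of $O$. Let $N$ consist of the elements outside $H$ whose cost is at most $\min_{j\in H}c_j$. Restrict $c$ and $W$ to $N$, and replace $d$ by $d-W\mathbb 1_H$. A *residual cover* is a set $S\subseteq N$ such that $S\cup H$ is a cover.

(3) Guess the least number $C$ of the form $\varepsilon(1+\varepsilon)^i$, $i\ge0$, that exceeds $c(O\setminus H)$.

(4) Run the ellipsoid method on $\lambda\in\mathbb R^k_+$ with the following separation routine. Given $\lambda$, let $u=\lambda W$. Use the oracle to find an $\alpha$-approximate residual cover $S$ for the costs $(c_j-u_j)^+=\max\{0,c_j-u_j\}$. Define $x^S\in[0,1]^N$ by
$$x^S_j=\begin{cases}1&\text{if }u_j>c_j,\\ 1/\alpha&\text{if }u_j\le c_j\text{ and }j\in S,\\ 0&\text{otherwise.}\end{cases}$$
Record the pair $(S,x^S)$, and return the following inequality in the variable $\lambda$:
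$$c\cdot x^S-\lambda\cdot(Wx^S-d)\ge C.\tag{10}$$

(5) For each recorded set $S$, find an optimal vertex $z$ of
$$\min\{c\cdot z:\ Wz\ge d,\ \mathbb 1_S\le z\le\mathbb 1\}.$$
Output $H$ together with the support of $z$ as a candidate solution.

### 3.2. Analysis of the running time

**Lemma 3.1.** *For fixed $\alpha$, $k$ and $\varepsilon$, the algorithm runs in polynomial time.*

*Proof.* There are $n^{O(k/\varepsilon)}$ choices of $H$ and polynomially many choices of $C$.

To approximate the cheapest residual cover for costs $c'$ on $N$, call the oracle with cost $0$ on $H$ and cost $\alpha c'(N)+1$ outside $N\cup H$. If a residual cover exists, the answer lies in $N\cup H$. Its intersection with $N$ is then an $\alpha$-approximate residual cover.

The entries of $x^S$ lie in $\{0,1/\alpha,1\}$. Hence the encoding length of (10) is polynomially bounded, independently of the query point. The ellipsoid method therefore stops in polynomial time [8, Chapter 6]. □

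### 3.3. Analysis of correctness

Consider the correct guesses, and put $O'=O\setminus H$. Then $c(O')<C\le c(O')+\varepsilon\,\mathrm{OPT}$, and every element of $N$ costs at most $\mathrm{OPT}/h$. The next lemma uses an approximation algorithm as a separation routine, in the manner of Carr and Vempala [1].

**Lemma 3.2.** *There are recorded sets $S_0,\ldots,S_k$, not necessarily distinct, a positive probability vector $p$, and a vector $x\in[0,1]^N$ such that*
$$Wx\ge d,\qquad\alpha x\ge\sum_ip_i\mathbb 1_{S_i},\qquad c\cdot x<C .$$

*Proof.* At a query point $\lambda\ge0$, the left side of (10) equals
$$\lambda\cdot d-\sum_{j\in N}(u_j-c_j)^++\frac1\alpha\sum_{j\in S}(c_j-u_j)^+ .$$
Since $O'$ is a residual cover, the last term is at most $\sum_{j\in O'}(c_j-u_j)^+$. The whole expression is therefore at most
$$\lambda\cdot d+\sum_{j\in O'}(c_j-u_j)=c(O')-\lambda\cdot(W\mathbb 1_{O'}-d)\le c(O')<C .$$
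So the routine always returns a violated inequality. When the ellipsoid method stops, the returned inequalities have no common solution $\lambda\ge0$.

By linear programming duality, some convex combination $x$ of the recorded vectors has $Wx\ge d$ and $c\cdot x<C$. A basic optimal choice of the coefficients uses at most $k+1$ vectors. Repeat a vector, if necessary, to get exactly $k+1$. Finally, every recorded pair satisfies $\alpha x^S\ge\mathbb 1_S$. □

**Theorem 3.1.** *If (BO) has an $\alpha$-approximation algorithm on a class of instances, then for every fixed $k$ and $\varepsilon>0$, $(\mathrm{IP}_k)$ has a $(\rho_k(\alpha)+\varepsilon)$-approximation algorithm on that class.*

*Proof.* Each candidate in step (5) contains a cover, and it satisfies the added constraints because $W\ge0$. By Lemma 3.2 and Theorem 2.1, one of the linear programs in that step has value at most $\rho C$. Its optimal vertex has at most $k$ fractional coordinates. The corresponding candidate costs at most
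$$c(H)+\rho C+\frac kh\,\mathrm{OPT}\le\bigl(\rho+(\rho+1)\varepsilon\bigr)\mathrm{OPT}.$$
Rescaling $\varepsilon$ completes the proof. □

## 4. Matching lower bounds

Both lower bounds come from the following generalization of Example 2.1.

**Definition 4.1.** Let $p=(p_0,\ldots,p_k)$ be a probability vector and let $\eta>0$. A class of covering problems has a *$(p,\eta)$-gap* if there is a polynomial time reduction from SAT with the following properties. It outputs a member of the class, a partition of its ground set into blocks $V_0,\ldots,V_k$, and a rational number $\xi$ with $1/\eta\le\xi\le\min_i|V_i|$. Moreover:

- if the formula is satisfiable, some cover has at most $(p_i/\alpha+\eta)\xi$ elements in $V_i$, for every $i$;
- if it is not, every cover has at least $(1-\eta)\xi$ elements in some block.

**Lemma 4.1.** *For every $\varepsilon>0$ there are a rational $p$ with entries at most $1/2$ and a rational $\eta\in(0,1/10)$ with the following property. On any class with a $(p,\eta)$-gap, $(\mathrm{IP}_k)$ is NP-hard to approximate within $\rho_k(\alpha)-\varepsilon$.*

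*Proof.* Give cost $1$ to the elements of $V_0$. For $i\ge1$, give cost $1+\nu_i\le2$ to the elements of $V_i$, and add the constraint
$$\sum_{j\in V_i}x_j\ge p_i\xi/\alpha .$$
Put $\Sigma=\sum_{i\ge1}\nu_i$, and note that $(1+\nu_i)p_i/\alpha=\nu_i$.

In the satisfiable case, add elements to the given cover until the new constraints hold. Since $\eta\xi\ge1$, the upper bounds on the blocks remain valid. The cost is at most $\xi\,(p_0/\alpha+\Sigma+2(k+1)\eta)$.

In the unsatisfiable case, every feasible solution costs at least $\xi\,(1+\Sigma-2\eta)$, whichever block is the large one.

As $\eta\to0$, the ratio of the two bounds tends to
$$\frac{1+\Sigma}{p_0/\alpha+\Sigma}=1+\frac1{\Gamma(p)} .$$
Choose $p$ close to the vector in Lemma 2.1(b), and choose $\eta$ small. □

### 4.1. Implicitly given matrices

We hide a cover by encoding a satisfying assignment in it. Any cost vector that makes the hidden cover noticeably cheap will allow us to decode the assignment. Dobzinski and Vondrák [3] used list decoding in a similar way to turn oracle lower bounds for submodular functions into computational ones. The link between list decoding and sampling is studied by Ta-Shma and Zuckerman [20].

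We use the following theorem of Guruswami and Sudan [9]. Given $m$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $\ell$ that pass through more than $\sqrt{\ell m}$ of them, in time polynomial in $m$, $\ell$ and $q$.

Fix $\eta$. For formulas with $\ell$ variables, choose a prime $q>\ell/\eta^8$ of size $O(\ell/\eta^8)$, and let $Z=\mathbb F_q^3$. To $y\in\{0,1\}^\ell$ associate the polynomial $f_y(X)=\sum_iy_iX^{i-1}$. For $B\subseteq\mathbb F_q$ let
$$O_y(B)=\{(a,u,v)\in Z:\ u\,f_y(a)+v\in B\}.$$
This set has density $\beta=|B|/q$ in $Z$. For a cost vector $c\ge0$ on $Z$, let $\hat c$ be the total cost of the $q^3-\lfloor\eta q^3\rfloor$ cheapest elements.

**Lemma 4.2.** *Given $c$ and $B$ with $\beta\ge2\eta$, one can compute in polynomial time a list containing every $y$ with $c(O_y(B))<(\beta-2\eta)\hat c$.*

*Proof.* We may assume that $\hat c>0$. Let $t$ be the largest of the costs counted in $\hat c$, and put $\bar c_j=\min\{1,c_j/t\}$. Then $\bar c(Z)\ge\eta q^3$ and $t\,\bar c(Z)\ge\hat c$. Every $y$ as in the statement therefore satisfies
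$$\bar c(O_y(B))<(\beta-2\eta)\,\bar c(Z)\le\beta\,\bar c(Z)-2\eta^2q^3.\tag{11}$$

For $a,w\in\mathbb F_q$ define
$$e(a,w)=\frac1{q^2}\sum_{u,v}\bar c(a,u,v)\bigl(\mathbb 1[uw+v\in B]-\beta\bigr).$$
By (11), the average of $e(a,f_y(a))$ over $a$ is less than $-2\eta^2$. Since $|e|\le1$, more than $\eta^2q$ values of $a$ have $e(a,f_y(a))<-\eta^2$.

Now fix $a$. For distinct $w,w'$ and uniformly random $(u,v)$, the values $uw+v$ and $uw'+v$ are independent and uniform. So the functions $\mathbb 1[uw+v\in B]-\beta$, for $w\in\mathbb F_q$, are pairwise orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_we(a,w)^2\le1$.

Hence the set $P=\{(a,w):e(a,w)<-\eta^2\}$ has at most $q/\eta^4$ points. The polynomial $f_y$ passes through more than $\eta^2q$ of them, and $\eta^2q>\sqrt{\ell q/\eta^4}$. Apply the Guruswami–Sudan algorithm to $P$. □

**Theorem 4.1.** *For every $\alpha\ge1$, $k\ge1$ and $\varepsilon>0$ there is a class of implicitly given 0/1 matrices, with $b=\mathbb 1$, such that:*

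(a) *(BO) has an $\alpha$-approximation algorithm;*

(b) *given a 0/1 vector, one can find a violated row, or confirm that there is none, in polynomial time;*

(c) *$(\mathrm{IP}_k)$ is NP-hard to approximate within $\rho_k(\alpha)-\varepsilon$.*

*Proof.* Take $p$ and $\eta$ from Lemma 4.1. An instance is specified by a formula $\varphi$. Its blocks $V_0,\ldots,V_k$ are copies of $Z$. Fix sets $B_i\subseteq\mathbb F_q$ of size $\lceil(p_i/\alpha+2\eta)q\rceil$. Let $O_y$ be the set whose part in $V_i$ is $O_y(B_i)$, for each $i$.

Declare $S$ to be a cover if it misses at most $\lfloor\eta q^3\rfloor$ elements of some block, or if it contains $O_y$ for some satisfying assignment $y$ of $\varphi$. The rows of $A$ are the minimal sets that meet every cover. Since the family of covers is upward closed, the covers are exactly the 0/1 solutions of $Ax\ge\mathbb 1$.

(a) Let $c^i$ be the restriction of $c$ to $V_i$. Each block supplies a cover of cost $\hat c^i$. Compute the $k+1$ lists of Lemma 4.2 for the pairs $(c^i,B_i)$. Return the cheapest among these $k+1$ covers and the sets $O_y$ for listed satisfying assignments $y$.

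The answer is optimal unless the optimum is attained by a set $O_y$ with $y$ on no list. In that case
$$c(O_y)\ge\sum_i\frac{p_i}\alpha\,\hat c^i\ge\frac1\alpha\min_i\hat c^i ,$$
so the answer is within a factor $\alpha$ of the optimum.

(b) As noted in §3, the algorithm in (a) recognizes covers. Extend a non-cover greedily to a maximal non-cover. Its complement is a violated row.

(c) Let $\xi=q^3$. If $y$ satisfies $\varphi$, then $O_y$ has at most $(p_i/\alpha+3\eta)\xi$ elements in $V_i$. If $\varphi$ is unsatisfiable, every cover has at least $(1-\eta)\xi$ elements in some block. Running the construction with $\eta/3$ in place of $\eta$ thus gives a $(p,\eta)$-gap, and Lemma 4.1 applies. □

### 4.2. Explicitly given matrices

We now view a 0/1 matrix as a hypergraph whose hyperedges are its rows. Let $\tau(\Psi)$ be the least size of a cover of $\Psi$. We use two known results, each valid for every $\delta>0$.

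**(H1)** (Manurangsi [13, Lemma 4].) Under SSEH, it is NP-hard to distinguish the following cases for a hypergraph. In the first, its vertices can be split into two equal halves, each containing at least a $(\frac12-\delta)$ fraction of the hyperedges. In the second, every set of at most half of the vertices contains at most a $\delta$ fraction of the hyperedges.

**(H2)** Under SSEH, it is NP-hard to distinguish graphs $G=(V,E)$ with $\tau(G)\le(\frac12+\delta)|V|$ from those with $\tau(G)\ge(1-\delta)|V|$. Khot and Regev [10] proved this under the Unique Games Conjecture, which SSEH implies [17]. An unconditional proof is given in [15].

The first result hides the proportions $p_i$, and the second supplies the factor $\alpha$.

**Lemma 4.3.** *Assume SSEH, and fix $p$ and $\eta>0$. There is a polynomial time reduction from SAT to hypergraphs $\Lambda$ on sets $X\times\{0,\ldots,k\}$, with $|X|\ge1/\eta$, such that:*

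(a) *the rows are the paths from the first to the last layer of a directed graph with layers $X\times\{i\}$;*

(b) *in the satisfiable case, some cover has at most $(p_i+2\eta)|X|$ elements in layer $i$, for every $i$;*

(c) *in the unsatisfiable case, every cover has at least $(1-2\eta)|X|$ elements in some layer.*

*Proof.* Choose $r$ with $(2/3)^r\le\eta$, and apply (H1) with $\delta\le\min\{1/6,\ \eta/(2r)\}$. Let $E$ be the set of hyperedges, of which we may assume there are at least two. Call two hyperedges adjacent if they intersect. Let $X=E^r$, where two tuples are adjacent if they are adjacent in every coordinate. Join $(v,i)$ to $(v',i+1)$ whenever $v$ and $v'$ are adjacent, and define $\Lambda$ by (a).

In the satisfiable case, a tuple whose entries are all uncut by the bisection has a *type* in $\{0,1\}^r$, recording the side of each entry. Adjacent tuples that have types have the same type. The set $X_*$ of tuples without a type has density at most $2r\delta\le\eta$. Each type has density at most $(\frac12+\delta)^r\le\eta$. So we can group the types greedily into classes $X_0,\ldots,X_k$, where $X_i$ has density at most $p_i+\eta$.

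A path that avoids $X_*$ stays in one class $X_i$. Hence $\bigcup_i(X_*\cup X_i)\times\{i\}$ is a cover, which proves (b).

In the unsatisfiable case, any subset of $E$ of density greater than $\delta$ spans more than half of the vertices. So any two such subsets contain adjacent members. By induction on $r$, the same holds for any two subsets of $E^r$ of density greater than $r\delta$. Indeed, in such a subset, the first coordinates whose fibers have density greater than $(r-1)\delta$ form a set of density greater than $\delta$. We pick adjacent first coordinates of this kind, and then adjacent members of their fibers.

Suppose that a set $S$ misses more than $2\eta|X|$ elements of every layer. We claim that in each layer at least $\eta|X|$ elements are reached from layer $0$ by paths avoiding $S$. This is clear for layer $0$. If it holds for layer $i$, then fewer than $\eta|X|$ elements of layer $i+1$ have no reached predecessor, so it holds for layer $i+1$. Thus $S$ is not a cover, which proves (c). □

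For hypergraphs $\Psi$ and $\Psi'$, let $\Psi\circ\Psi'$ be the *substitution* of a copy of $\Psi'$ for each element of $\Psi$. A set is a cover of $\Psi\circ\Psi'$ when the copies that it covers form a cover of $\Psi$. A row is obtained by choosing a row $R$ of $\Psi$ and one row in the copy of each element of $R$. We use three facts.

- If the rows of $\Psi$ have bounded size, the number of rows of $\Psi\circ\Psi'$ is polynomial.
- We have $\tau(\Psi\circ\Psi')=\tau(\Psi)\,\tau(\Psi')$.
- Approximation ratios multiply. Approximate each copy of $\Psi'$, and use the resulting costs to approximate $\Psi$.

**Lemma 4.4.** *Assume SSEH, and fix $\eta>0$. There is a polynomial time reduction from SAT to pairs $(\Psi,s)$ such that:*

(a) *$\Psi$ has rows of bounded size and at least $s\ge1$ elements;*

(b) *(BO) has an $\alpha$-approximation algorithm on these hypergraphs;*

(c) *$\tau(\Psi)\le(1/\alpha+2\eta)s$ in the satisfiable case, and $\tau(\Psi)\ge s$ otherwise.*

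*Proof.* For $\alpha=1$, take one element, one row and $s=1$.

For $\alpha>1$, choose positive integers $t,m$ such that $\beta=(1+\frac1{2t+1})^m$ satisfies $1/\alpha\le1/\beta\le1/\alpha+\eta$. Given a graph $G=(V,E)$, define a graph $G_t$ on $V\times\{0,\ldots,2t\}$. It has a path $(v,0),\ldots,(v,2t)$ for each $v\in V$. For each $uv\in E$, it also has the edges $(u,2t)(v,0)$ and $(v,2t)(u,0)$.

A cover of $G_t$ uses at least $t$ vertices of each path. It uses exactly $t$ only by taking the odd positions, and the vertices $v$ for which this happens are independent in $G$. Conversely, take the even positions on a vertex cover of $G$, and the odd positions elsewhere. This shows that
$$\tau(G_t)=t|V|+\tau(G).$$

The layers of $G_t$ are arranged in a cycle. Split every vertex of layer $i$ into two copies of the same cost, one for each neighboring layer. The resulting graph is bipartite, so its cheapest cover can be computed, and that cover projects to a cover of $G_t$. For any cover $O$ of $G_t$, its cost is at most $c(O)$ plus the cost of $O$ in layer $i$. The best of the $2t+1$ choices of $i$ gives the ratio $1+\frac1{2t+1}$.

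Let $G$ come from (H2), and let $\Psi$ be the substitution of $m$ copies of $G_t$. The approximation ratio is $\beta\le\alpha$. Put $s=((t+1-\delta)|V|)^m$. In the unsatisfiable case $\tau(\Psi)\ge s$. In the satisfiable case $\tau(\Psi)\le((t+\frac12+\delta)|V|)^m$, which is at most $(1/\beta+\eta)s$ when $\delta$ is small enough. □

**Theorem 4.2.** *Assume SSEH. For every $\alpha\ge1$, $k\ge1$ and $\varepsilon>0$ there is a class of explicitly given 0/1 matrices, with $b=\mathbb 1$, on which (BO) has an $\alpha$-approximation algorithm and $(\mathrm{IP}_k)$ is NP-hard to approximate within $\rho_k(\alpha)-\varepsilon$.*

*For $\alpha=1$, the polyhedra $\{x\ge0:Ax\ge\mathbb 1\}$ of this class are integral. For $\alpha=k=1$, the matrices are edge–vertex incidence matrices of bipartite graphs, and hence totally unimodular.*

*Proof.* Take $p$ and $\eta$ from Lemma 4.1. Apply Lemmas 4.3 and 4.4 to the same formula, with $\eta'=\eta/8$ in place of $\eta$, and output $\Lambda\circ\Psi$. Its matrix has polynomial size. We list its columns lexicographically, so that the factors can be recovered by trying their possible sizes and projecting the rows.

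The cheapest cover of $\Lambda$ is a minimum cost vertex cut, which can be computed exactly. Hence $\Lambda\circ\Psi$ has an $\alpha$-approximation algorithm.

Let $V_i$ be the union of the copies of $\Psi$ in layer $i$, and let $\xi=|X|s$. In the satisfiable case, some cover has at most
$$(p_i+2\eta')(1/\alpha+2\eta')\,\xi\le(p_i/\alpha+\eta)\,\xi$$
elements in each $V_i$. In the unsatisfiable case, every cover covers at least $(1-2\eta')|X|$ copies in some layer, and uses at least $s$ elements in each of them. This is a $(p,\eta)$-gap, so Lemma 4.1 applies.

For $\alpha=1$ the output is $\Lambda$ itself, whose polyhedron is integral by the max-flow min-cut theorem. If also $k=1$, its rows are the edges of a bipartite graph. □

### 4.3. Explicit matrices without SSEH

If one only wants to refute the conjectures, a small gap suffices. Rashkovits [18, Theorem 2 and §3.7] derives the following statement from intermediate results of the preprint [16], assuming that they are correct.

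**(H3)** There is a $\delta>0$ for which the following problem is NP-hard. The input is an integer $\ell$ and an $n$-vertex graph with all degrees in $\{12,13\}$. The task is to distinguish whether some $n/2$ vertices induce at least $\ell$ edges, or every $n/2$ vertices induce fewer than $(1-\delta)\ell$ edges.

No other result in this paper uses (H3).

**Proposition 4.1.** *Assume (H3). Unless P = NP, bipartite vertex cover with one additional covering constraint has no PTAS.*

*Proof.* Given $G=(V,E)$, use the constraints $x_v+x_e\ge1$ for $v\in e\in E$. Give cost $13$ to each $x_v$ and cost $1$ to each $x_e$, and add the constraint $\sum_vx_v\ge n/2$.

Dropping a chosen vertex saves $13$ and forces at most $13$ more edge variables. So some optimal solution chooses exactly $n/2$ vertices. The optimum is therefore $13n/2+|E|-D\le13n$, where $D$ is the largest number of edges induced by $n/2$ vertices.

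A random half of the vertices shows that $D\ge n$, so we may assume that $\ell>n$. The optima in the two cases then differ by more than $\delta n$. A $(1+\delta/13)$-approximation algorithm would distinguish them. □

If P = NP, the four conjectures hold trivially. Given (H3), each of them is therefore equivalent to P = NP.

## 5. Open problems

Our tight lower bound for explicit matrices uses SSEH, while the one for implicit matrices does not. Since (H2) has an unconditional proof [15], removing the hypothesis requires only an unconditional version of Lemma 4.3.

For totally unimodular matrices and $k=1$, the threshold is $4/3$ under SSEH and P ≠ NP. For $k\ge2$, our hard matrices define integral polyhedra but need not be totally unimodular. Under the same assumptions, the threshold for totally unimodular matrices lies between $4/3$ and $\rho_k(1)$, and we do not know its value.

Finally, the algorithm enumerates $n^{O(k/\varepsilon)}$ guesses. It would be useful to know when the ratio $\rho_k(\alpha)+\varepsilon$ can be reached in time whose exponent does not depend on $\varepsilon$.
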